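\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\A}{\mathcal{A}}

\title{The Minimax Regret of Online Rank-One Matrix Completion,\\ up to Absolute Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online matrix completion, each of $M$ users is shown one of $N$ items in each of $T$ rounds and returns a noisy reward. For rank-one reward matrices, Jain and Pal proved a per-user regret of $\widetilde O(\sqrt T+T^{3/4}\sqrt{N/M})$ under incoherence assumptions. We determine the minimax regret of this problem up to absolute constants. For entries in $[-1,1]$, unit noise, and all $M,T\ge1$ and $N\ge2$, it is
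\[
\Theta\Big(\min\Big\{T,\ \sqrt{T(1+N/M)}+\log^*M-\log^*(M/N)\Big\}\Big),
\]
where $\log^*$ is the iterated logarithm. Thus every logarithmic factor can be removed, while an additive iterated logarithm cannot. Our algorithm runs in polynomial time and needs neither incoherence nor knowledge of $T$. The method also extends beyond rank one. On an arbitrary bounded matrix, its regret against the best set of $k$ items is $O\big(\sqrt{kT(1+N/M)\log^3(2k)}\big)$ plus a term that does not grow with $T$.
\end{abstract}

\section{Introduction}

A recommendation system usually has many more items than any one user will ever try, so it has to learn about each user partly from the others. Jain and Pal \cite{JP} model this task as online low-rank matrix completion. The mean rewards form an unknown $M\times N$ matrix $P$. In every round, all $M$ users receive one item each, and performance is measured by the regret averaged over users.

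The main theorem of \cite{JP} concerns matrices of rank one. With rewards and noise of unit scale, their algorithm OCTAL has regret
\begin{equation}\label{eq:JP}
\big(\sqrt T+T^{3/4}\sqrt{N/M}\big)\cdot\mu^{3/2}\,\mathrm{polylog}(MNT).
\end{equation}
The theorem assumes that the item vector is $\mu$-incoherent and that its two extreme entries have comparable magnitude. It also assumes that every large sub-vector of the user vector is $\mu$-incoherent and that $M\ge\sqrt T$. A variant replaces $T^{3/4}$ by $T^{1/2}$ when the two signs of the user vector are balanced. The lower bound in \cite{JP} is of order $\sqrt{TN/M}$.

The regime of interest is $M,N\gg T$, and there the logarithms matter. When $M=N$, any bound of the form $\sqrt T\,\mathrm{polylog}(M)$ is vacuous for the first $\mathrm{polylog}(M)$ rounds. Such a bound does not tell us whether the learning period has to grow with the size of the system. We show that it does, and that its length is $\Theta(\log^*M)$.

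\medskip\noindent\textbf{Our Techniques and Contributions:}
Our algorithms never estimate the matrix. Each user holds an \emph{incumbent} item. The users jointly run a tournament to find an item that would improve on many incumbents, and then each user decides separately whether to adopt the winner. Candidates are scored by random walks that stop early on poor items. This gives the following results.
\begin{itemize}[leftmargin=*,noitemsep]
\item For every bounded rank-one matrix, the regret is $O(\sqrt{T(1+N/M)}+L)$, where $L=\log^*M-\log^*(M/N)$ (Theorem~\ref{thm:main}). This removes from \eqref{eq:JP} the factor $T^{1/4}$, all logarithmic factors, and all the assumptions listed above.
\item Each term of this bound is necessary, for all $M$, $N\ge2$ and $T$, up to the trivial cap $T$ (Theorem~\ref{thm:lb}).
\item With no rank assumption, we compete with the best $k$ items (Theorem~\ref{thm:general}). The leading term has no logarithm of $M$, $N$ or $T$. It is optimal for each fixed $k\ge2$, and within a factor $\log^{3/2}(2k)$ of optimal for $2\le k\le\min(M,N)$.
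\end{itemize}

\noindent\textbf{Technical Challenges:}
There are three sources of logarithms. First, we cannot afford a union bound over users, items or rounds. We therefore control only the expected quality of the incumbents, and no item is ever discarded permanently. Second, an item may help many users slightly or a few users greatly, and treating these scales separately would cost a factor $\log T$. A single gambler's ruin walk handles all scales at once. Third, the tournament has about $\log^*N$ successive stages, and a comparison at accuracy $\epsilon$ ordinarily takes $\epsilon^{-2}$ rounds. This would multiply the regret by $\sqrt{\log^*N}$. We shorten the later stages by polynomial approximation, paying with a variance that the many users per surviving item can absorb.

\subsection{Related Works}

The closest work is \cite{JP}. In the same model, Baby and Pal \cite{BP} prove gap-dependent bounds when a few ``hott'' items contain the best item of every user. When users arrive one at a time for $n$ steps and form $k$ clusters of identical rows, total regret $\widetilde O(\sqrt{\mathrm{poly}(k)(M+N)n})$ is obtained in \cite{PSSJ,Lee}. Lu and Zhang \cite{LZ} recently improved this to $\widetilde O(\sqrt{k(M+N)n})$. Like us, they stop exploration early and look for shared good items instead of recovering clusters. These bounds contain logarithmic factors, and they do not cover rank-one matrices, which may have $M$ distinct rows. Jedra et al.\ \cite{Jedra} treat general rank in the sequential model under incoherence and conditioning assumptions. Azizi et al.\ \cite{Azizi} compete with the best $k$ arms over a sequence of tasks through greedy submodular maximization, which is also the principle behind our outer loop.

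Several of our tools come from elsewhere. Drawing $N/k$ candidates per step is the stochastic greedy method of \cite{Lazy}. Discarding an arm at its first sign of failure is familiar from infinite-armed bandits \cite{Berry}. Lee and Valiant \cite{LV} use stopped random walks to estimate the fraction of positively biased coins in a population. Estimating a nonsmooth functional through an approximating polynomial goes back to \cite{LNS,CL}. Agarwal et al.\ \cite{AAAK} showed that finding the most biased of $n$ coins with the optimal number of tosses takes $\Theta(\log^*n)$ rounds of adaptivity. Our tower-shaped schedule follows theirs. The $\log^*$ part of our lower bound is a regret version of their phenomenon, for which we give a direct proof.

\section{Problem Definition}\label{sec:def}

\paragraph{Notations:}
Let $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x_-=(-x)_+$. The symbols $\lesssim$, $O$ and $\Theta$ hide absolute constants only. Define the tower $a_1=1$, $a_{s+1}=2^{a_s}$, and let $\log^*x=|\{s:a_s<x\}|$. Throughout,
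\[
\rho=1+N/M,\qquad L=\log^*M-\log^*(M/N)=|\{s:M/N\le a_s<M\}|.
\]

The unknown matrix is $P\in[-1,1]^{M\times N}$, with $N\ge2$. In round $t$, the algorithm uses the rewards of earlier rounds to choose an item $j_u(t)$ for every user $u$. It then observes $P_{uj_u(t)}+E_{ut}$ for every $u$. The variables $E_{ut}$ are i.i.d.\ with mean zero and variance at most $1$, and their law is unknown. For $k\in[N]$, put
\[
V_k=\max_{|S|=k}\frac1M\sum_{u}\max_{j\in S}P_{uj},\qquad
\Reg_k(T)=TV_k-\frac1M\,\E\sum_{t\le T}\sum_uP_{uj_u(t)}.
\]
The regret studied in \cite{JP} is $\Reg(T)=\Reg_N(T)$. If $P=xv^{\top}$ has rank one, then each user's best item maximizes or minimizes $v_j$. In that case $\Reg=\Reg_2$.

\begin{rmk}[Scaling]
If $|P_{uj}|\le B$ and the noise variance is at most $\sigma^2$, divide all rewards by $\max(B,\sigma)$. Our upper bounds are then multiplied by this factor. Unlike \cite{JP}, we do not track $B$ and $\sigma$ separately, and we claim neither optimality nor an improvement when $\sigma\ll B$.
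\end{rmk}

\section{Preliminaries}\label{sec:prelim}

All feedback is reduced to coin flips. A \emph{duel} of item $j$ against item $c$ for user $u$, with handicap $\epsilon\in[0,1]$, lasts two rounds. We show $j$ and then $c$, observe rewards $Y$ and $Y'$, and output the sign of $Y-Y'-\epsilon+W$. Here $W$ is a fresh uniform variable on $[-6,6]$. The \emph{loss} of the duel is $(P_{uc}-P_{uj})_+$.

\begin{lemma}\label{lem:duel}
The mean output of a duel is $\theta=h(P_{uj}-P_{uc}-\epsilon)$. The function $h$ is odd, depends only on the noise law, and satisfies $(z-z')/8\le h(z)-h(z')\le(z-z')/6$ for $-3\le z'\le z\le3$. In particular, $|\theta|\le1/2$ and the loss is at most $8\theta_-$.
\end{lemma}

Repeating a duel produces a $\pm1$ random walk with drift $\theta$, whose duration we count in duels. An \emph{$m$-climb} starts at $1$, stops at $0$ or $m$, and succeeds if it stops at $m$. An \emph{$m$-toss} starts at $0$, stops at $\pm m$, and outputs the sign of its final position. Put
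\[
\lambda=\lambda(\theta)=\frac{1-\theta}{1+\theta},\qquad f_m(\theta)=\frac1{1+\lambda+\dots+\lambda^{m-1}}.
\]

\begin{lemma}[Gambler's ruin]\label{lem:walk}
Let $|\theta|\le1/2$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item A climb succeeds with probability $f_m(\theta)$. This function is nondecreasing and $8$-Lipschitz on $[-\frac12,\frac12]$, and
$\theta_+\le(1-\lambda)_+\le f_m(\theta)\le(1-\lambda)_++1/m\le2\theta_++1/m$.
\item The output of a toss is independent of its duration and equals $+1$ with probability $1/(1+\lambda^m)$. Its mean $y$ satisfies $f_{mK}(\theta)=f_m(\theta)f_K(y)$ for every integer $K\ge1$.
\item From any position, the expected remaining duration is at most $4m^2$. This holds for a toss, for a climb, and for a climb conditioned on success.
\item The expected duration of a toss is at most $m/|\theta|$. That of a climb is at most $3m$, and also at most $1/|\theta|$ if $\theta<0$.
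\end{enumerate}
\end{lemma}

A climb therefore measures $\theta_+$ at resolution $1/m$ with constant expected loss, but it may last about $m^2$ duels. Part (b) offers a faster route, because $f_K$ is close to a polynomial of degree about $K$ rather than $K^2$.

\begin{lemma}\label{lem:poly}
Let $K\ge2$, $0<\delta\le1$ and $D=\lceil9K\ln(2304K^2/\delta)\rceil$. The degree-$D$ Chebyshev interpolant $Q(y)=\sum_{i=0}^Dq_iy^i$ of $f_K$ satisfies $|Q-f_K|\le\delta$ on $[-1,1]$ and $\sum_i|q_i|\le R:=3^{D+2}$.
\end{lemma}

For $K=1$ we set $D=0$, $Q=1$ and $R=1$.

\begin{defn}[Probe]
An $(m,K,\delta)$-probe first runs an $m$-climb. If the climb fails, the output is $Z=0$. Otherwise the probe runs $D$ independent $m$-tosses with outputs $X_1,\dots,X_D$, and returns $Z=\sum_{i=0}^Dq_iX_1\cdots X_i$. A probe that is cut off before it finishes returns $0$.
\end{defn}

\begin{lemma}\label{lem:probe}
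Suppose a probe is cut off after a fixed number of duels. Let $\pi$ be the probability that it finishes in time, given that its uncut climb succeeds. Then, for $0<\eta\le\delta/R^2$,
\[
|\E Z-\pi f_{mK}(\theta)|\le\delta f_m(\theta),\qquad
\E e^{\eta Z}\le1+\eta\big(f_{mK}(\theta)+2\delta f_m(\theta)\big).
\]
An uncut probe has expected duration at most $6(1+D)m$ and expected loss at most $8(1+D)$.
\end{lemma}

We now build one stage of the tournament. Fix $k\in[N]$, an accuracy $\epsilon\in(0,1]$ and incumbents $c_1,\dots,c_M$. Let $\gamma=\log_2(2k)$ and $\tau=\epsilon/k$, and let $\bar m$ be the power of two in $[16\gamma/\epsilon,32\gamma/\epsilon)$. The \emph{gain} of item $j$ is
\[
g_j=\frac1M\sum_uf_{\bar m}\big(h(P_{uj}-P_{uc_u}-\epsilon)\big).
\]
Stage $s\ge1$ has the parameters
\[
\alpha_s=\frac1{20s^2},\qquad G_s=a_{s+1}^3,\qquad b_s=\frac{3a_s^2}{\alpha_s^2\tau}.
\]
Note that $\sum_s\alpha_s\le1/10$. If $s\le6+\log_2\gamma$, the stage is \emph{slow}, and we set $K_s=1$ and $\delta_s=\alpha_s$. Otherwise it is \emph{fast}, and we set $K_s=\min(2^s,\bar m)$ and $\delta_s=\alpha_s/(kK_s)$. In both cases $m_s=\bar m/K_s$, and $D_s,R_s$ are the values of $D,R$ for $(K_s,\delta_s)$.

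\begin{algorithm}[ht]
\caption{\textsc{Stage}}\label{alg:stage}
\begin{algorithmic}[1]
\REQUIRE A list $\A$ of $n_s$ entries (items may repeat), an index $s$, a test and a deadline.
\STATE Put $w_s=n_sb_s/M$ and give each user $\lceil w_s\rceil$ slots. Independently, each slot is used with probability $w_s/\lceil w_s\rceil$, in which case it receives a uniformly random entry of $\A$.
\STATE Each user runs the test on the entries in her slots, one after another. Tests not finished by the deadline output $0$. A user who is done is shown her incumbent until the deadline.
\STATE Give entry $i$ the score $\hat g_i=b_s^{-1}\times(\text{sum of the outputs of all tests of entry }i)$.
\STATE Split $\A$ into $\lceil n_s/G_s\rceil$ groups of at most $G_s$ consecutive entries. Return the list $\A'$ formed by one top-scoring entry of each group.
\end{algorithmic}
\end{algorithm}

A \emph{probe stage} is Algorithm~\ref{alg:stage} in which the test is an $(m_s,K_s,\delta_s)$-probe against the user's incumbent with handicap $\epsilon$. Its deadline is $2H_s$ duels, where
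\[
H_s=\lceil12(1+D_s)m_s(m_s+w_s)\rceil\cdot\lceil\log_2(1/\alpha_s)\rceil.
\]

\begin{lemma}\label{lem:stage}
A probe stage satisfies $\E\max_{j\in\A'}g_j\ge(1-5\alpha_s)\max_{j\in\A}g_j-4\alpha_s\tau$.
\end{lemma}

The proofs for this section are in Appendix~\ref{app:prelim}.

\section{Greedy Adoption Algorithm}\label{sec:general}

Algorithm~\ref{alg:greedy} makes no structural assumption on $P$. Suppose the incumbents fall short of $V_k$ by $\Delta\gg\epsilon$ on average. Then the $k$ comparator items have total gain of order at least $\Delta$, so a random list of $N/k$ items contains one whose gain is of order $\Delta/k$ in expectation. The tournament finds an item that is nearly as good. Offering that item to everyone shrinks $\Delta$ by a factor $1-\Omega(1/k)$.

Let $s_0$ be the largest $s$ with $a_s^3\le\max(1,M/N)$. Starting the tournament at $s_0$ skips stages that are unnecessary when users are plentiful.

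\begin{algorithm}[ht]
\caption{\textsc{Greedy Adoption}}\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE $M$, $N$, $k$ and arbitrary initial incumbents.
\FOR{phases $\ell=0,1,2,\dots$, with $\epsilon=2^{-\ell}$,}
\FOR{each of $768k$ steps}
\STATE Draw a list $\A$ of $\lceil N/k\rceil$ independent uniform items.
\STATE Run probe stages $s=s_0,s_0+1,\dots$ until a single entry $\hat\jmath$ remains.
\STATE For $8\bar m^2$ duels, each user runs one $\bar m$-toss of $\hat\jmath$ against her incumbent with handicap $\epsilon$. She is shown her incumbent once the toss ends.
\STATE Show the incumbents for a further $\lceil\gamma^3\rho4^\ell\rceil$ rounds.
\STATE Each user whose toss finished with output $+1$ makes $\hat\jmath$ her incumbent.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:general}
Let $\Lambda=2+\log^*(M+N)$. For every $P\in[-1,1]^{M\times N}$, every $k\in[N]$ and every $T$, Algorithm~\ref{alg:greedy} satisfies
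\[
\Reg_k(T)\lesssim\sqrt{kT(1+N/M)\log^3(2k)}+k\log^2(2k)\,\Lambda\log^3\Lambda .
\]
\end{thm}

The proof is in Appendix~\ref{app:general}.

\begin{rmk}[Few favorite items]
If some $k$ items include a best item of every user, then $\Reg=\Reg_k$, even if $P$ has full rank. This covers $k$ clusters of users. For fixed $k$ with $2\le k\le\min(M,N)$ and for $T\ge\Lambda^3$, Theorems~\ref{thm:general} and~\ref{thm:lb} show that the minimax regret of this class is of order $\min\{T,\sqrt{\rho T}\}$.
\end{rmk}

\section{Rank-One Algorithm}\label{sec:rankone}

Theorem~\ref{thm:general} with $k=2$ already gives the correct leading term in rank one. We now use the rank-one structure to obtain the correct additive term as well.

\paragraph{Algorithm Overview:}
If $P=xv^\top$, the items are points $v_j$ on a line, and only the two ends of a list are useful. The ends can be found by the folklore double sweep: move to the point farthest from an arbitrary point, and then to the point farthest from that one. Distances can be compared through second moments. This takes many users, but very few rounds.

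A \emph{distance test} of item $j$ from a reference item $c$ runs two duels of $j$ against $c$ with handicap $0$ and outputs the product of their outputs. A \emph{distance stage} is Algorithm~\ref{alg:stage} with this test, one reference shared by all users, and a deadline of $2\lceil w_s\rceil$ duels. No distance test is ever cut off. The routine $\textsc{Sweep}(\A,s,c)$ runs distance stages $s,s+1,\dots$ on $\A$ with reference $c$, and returns the last remaining entry.

\begin{algorithm}[ht]
\caption{\textsc{Rank-One Adoption}: Algorithm~\ref{alg:greedy} with $k=2$ and its Line 4 replaced by the following}\label{alg:rankone}
\begin{algorithmic}[1]
\STATE Run probe stages $s=s_0,s_0+1,\dots$ as long as $a_s<\epsilon^{-3}$ and more than one entry remains. Let $\A'$ be the remaining list and $s'$ the next stage index.
\STATE Let $c$ be any entry of $\A'$. Compute $j_1=\textsc{Sweep}(\A',s',c)$ and then $j_2=\textsc{Sweep}(\A',s',j_1)$.
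\STATE Let $\hat\jmath$ be $j_1$ or $j_2$, with probability $1/2$ each.
\end{algorithmic}
\end{algorithm}

Our main result is the following.

\begin{thm}\label{thm:main}
For every $P\in[-1,1]^{M\times N}$ of rank one and every $T$, Algorithm~\ref{alg:rankone} satisfies
\[
\Reg(T)\lesssim\min\Big\{T,\ \sqrt{T(1+N/M)}+\log^*M-\log^*(M/N)\Big\}.
\]
\end{thm}

\begin{rmk}[Computation]
Both algorithms only simulate walks, add scores, and interpolate and evaluate polynomials. A polynomial is needed only when a probe finishes, so its degree is at most $T$. The number of arithmetic operations is thus polynomial in $M$, $N$ and $T$. The absolute constants are large, and we have not tried to optimize them.
\end{rmk}

Finally, Theorem~\ref{thm:main} cannot be improved by more than a constant factor for any value of the parameters.

\begin{thm}\label{thm:lb}
Let the noise be standard Gaussian, and let $M,T\ge1$ and $N\ge2$. For every algorithm:
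\begin{enumerate}[label=(\alph*),noitemsep]
\item some rank-one $P\in[-1,1]^{M\times N}$ has $\Reg(T)\gtrsim\min\{T,\sqrt{T(1+N/M)}+\log^*M-\log^*(M/N)\}$;
\item for $2\le k\le\min(M,N)$, some $P\in[0,1]^{M\times N}$ with at most $k$ distinct rows has $\Reg(T)\gtrsim\min\{T,\sqrt{kT(1+N/M)}\}$.
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix~\ref{app:rankone}.

\section{Conclusions}

We have determined the minimax regret of online rank-one matrix completion up to absolute constants. Apart from the ratio $N/M$, the size of the system enters only through an additive iterated logarithm. Our results leave three gaps. We have not removed the factor $\log^{3/2}(2k)$ from Theorem~\ref{thm:general}. We have not found the sharp rate when the noise is much smaller than the rewards. We also do not obtain a constant-factor characterization for general matrices of rank two or more, where all users may have different best items.

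\begin{thebibliography}{99}\small
\bibitem{AAAK} A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{Azizi} M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. Gy\"orgy, C. Vernade and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
\bibitem{BP} D. Baby and S. Pal. Online matrix completion: a collaborative approach with hott items. arXiv:2408.05843, 2024.
\bibitem{Berry} D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. Ann. Statist., 1997.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
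\bibitem{JP} P. Jain and S. Pal. Online low rank matrix completion. arXiv:2209.03997, 2022.
\bibitem{Jedra} Y. Jedra, W. R\'eveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
\bibitem{Lee} C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesv\'ari. Context-lumpable stochastic bandits. NeurIPS, 2023.
\bibitem{LV} J. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
\bibitem{LZ} C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
\bibitem{Lazy} B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondr\'ak and A. Krause. Lazier than lazy greedy. AAAI, 2015.
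\bibitem{PSSJ} S. Pal, A. Suggala, K. Shanmugam and P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.
\bibitem{Tref} L. N. Trefethen. Approximation Theory and Approximation Practice. SIAM, 2013.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
The difference $\xi$ of the two noise terms is symmetric and has variance at most $2$. Averaging over $W$ gives $h(z)=\E\,\mathrm{clip}((z+\xi)/6)$, where clip is the projection onto $[-1,1]$. This function is odd and Lipschitz, and its derivative is $\frac16\Pr(|z+\xi|<6)$ almost everywhere. For $|z|\le3$, Chebyshev's inequality shows that this probability is at least $7/9>6/8$. The last sentence of the lemma follows from $h(0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
(a) Let $\varphi(i)=\sum_{l<i}\lambda^l$. By the gambler's ruin formula, a walk started at $i$ reaches $m$ before $0$ with probability $\varphi(i)/\varphi(m)$. Next,
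\[
-\frac{df_m}{d\lambda}=\frac{\sum_{i<m}i\lambda^{i-1}}{\varphi(m)^2}\in[0,1],
\]
because $\lambda^{i-1}$ has coefficient $i$ in $\varphi(m)^2$ for $i\le m$. Also $-d\lambda/d\theta\in[0,8]$. If $\lambda\le1$, then $f_m-(1-\lambda)=\lambda^m/\varphi(m)\in[0,1/m]$, and $1-\lambda=2\theta/(1+\theta)\in[\theta,2\theta]$. If $\lambda>1$, then $0\le f_m\le1/m$.

(b) A path ending at $-m$ is $\lambda^m$ times as likely as its mirror image, whatever its length. This gives both the independence and the probability. It follows that $\lambda(y)=\lambda^m$. The identity is then $\sum_{i<mK}\lambda^i=(\sum_{i<m}\lambda^i)(\sum_{i<K}\lambda^{mi})$.

(c) Consider a $\pm1$ walk on $\{0,\dots,2m\}$ that always steps up with probability at least $1/2$. Its square increases by at least $1$ per step in expectation, so its expected duration is at most $4m^2$. After a shift, and a reflection if $\theta<0$, this covers tosses and climbs. A climb conditioned on success is a Markov chain whose down and up probabilities at $i$ have ratio $\lambda\varphi(i-1)/\varphi(i+1)\le1$, so it is covered as well.

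(d) The bound for a toss is Wald's identity. For a climb of expected duration $\bar t$, the same identity gives $\theta\bar t=mf_m-1$. If $\theta>0$, part (a) yields $\bar t\le2m$. If $\theta=0$, then $\bar t=m-1$. If $\theta<0$, then $mf_m\ge\lambda^{-m}$, so $|\theta|\bar t\le\min(1,m\ln\lambda)\le\min(1,3m|\theta|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We use Bernstein's theorem \cite[Theorem 8.2]{Tref}. Suppose a function is analytic and bounded by $B$ in the open ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Then its degree-$D$ Chebyshev interpolant has error at most $4B\varrho^{-D}/(\varrho-1)$ on $[-1,1]$.

Take $\varrho=1+1/(8K)$. In the ellipse, $|y|\le2$ and $|\mathrm{Im}\,y|\le1/(8K)$. Write $\lambda=\lambda(y)$. If $|\mathrm{Re}\,y|\le1/(8K)$, then $|y|\le1/(4K)$ and $|\log\lambda|\le2|y|/(1-|y|^2)<1/K$. Every $\lambda^i$ with $i<K$ then has positive real part, so $|f_K(y)|\le1$. Otherwise, for $y\ne-1$,
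\[
|f_K(y)|=\frac{|1-\lambda|}{|1-\lambda^K|}\le\frac{1+|\lambda|}{|1-|\lambda||}=\frac{(|1+y|+|1-y|)^2}{4|\mathrm{Re}\,y|}\le72K.
\]
So the rational function $f_K$ has no pole in the ellipse, and we may take $B=72K$. Since $\ln\varrho\ge1/(9K)$, the error is at most $2304K^2e^{-D/(9K)}\le\delta$.

We have $|Q|\le2$ on $[-1,1]$, so the Chebyshev coefficients of $Q$ are at most $4$ in absolute value. By the three-term recurrence, the absolute values of the monomial coefficients of the $i$-th Chebyshev polynomial sum to at most $3^i$. Hence $\sum_i|q_i|\le4\sum_{i\le D}3^i\le3^{D+2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
By Lemma~\ref{lem:walk}(b), the outputs $X_i$ are independent of the climb and of all durations. Hence $\E Z=\pi f_m(\theta)Q(y)$. The first bound follows from Lemma~\ref{lem:poly} and $f_m(\theta)f_K(y)=f_{mK}(\theta)$. Next, $|\eta Z|\le1$ and $\E Z^2\le R^2f_m(\theta)$. The second bound follows from $e^z\le1+z+z^2$ for $|z|\le1$.

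By Lemma~\ref{lem:walk}, the expected duration is at most
\[
3m+D(2\theta_++1/m)\min(4m^2,m/|\theta|)\le3m+6Dm.
\]
There is no loss if $\theta\ge0$. If $\theta<0$, then $f_m(\theta)\le1/m$. The expected duration is then at most $(1+D)/|\theta|$, and each duel loses at most $8|\theta|$.
\end{proof}

The next lemma serves both kinds of stage. It needs only an expectation bound for the best entry, which is why deadlines do little harm.

\begin{lemma}[Knockout]\label{lem:knock}
Let the entries of a list have values $\nu_i\ge0$ and random scores $\hat g_i$. Suppose that for some $\alpha,\zeta>0$ and some positive $\beta\ge(\ln G)/(\alpha\zeta)$, all $i$ satisfy
\[
\E\hat g_i\ge(1-3\alpha)\nu_i-\alpha\zeta,\qquad
\E e^{\beta\hat g_i}\le e^{\beta((1+2\alpha)\nu_i+2\alpha\zeta)}.
\]
Keep a top-scoring entry from each part of a fixed partition into groups of size at most $G$. Then the largest surviving value has expectation at least $(1-5\alpha)\max_i\nu_i-4\alpha\zeta$.
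\end{lemma}

\begin{proof}
Let $i^*$ maximize $\nu_i$, and let $\hat\imath$ be the winner of its group. Let $\Xi$ be the maximum of $\hat g_i-(1+2\alpha)\nu_i-2\alpha\zeta$ over that group. Then $\E e^{\beta\Xi}\le G$, so $\E\Xi\le\alpha\zeta$ by Jensen's inequality. Now take expectations in
$\hat g_{i^*}\le\hat g_{\hat\imath}\le\nu_{\hat\imath}+2\alpha\nu_{i^*}+2\alpha\zeta+\Xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
\textbf{Parameters.} Put $\eta=\alpha_s/a_s$. We claim that
\begin{equation}\label{eq:par}
D_s\le19\cdot4^s,\qquad\eta\le\delta_s/R_s^2,\qquad\delta_sf_{m_s}(\theta)\le\alpha_s\big(f_{\bar m}(\theta)+\tau\big).
\end{equation}
This is immediate for a slow stage. For a fast stage, $s\ge7$ and $\gamma\le2^s$, so
\[
D_s=\lceil9K_s\ln(46080\,s^2kK_s^3)\rceil\le\lceil9\cdot2^s(11+2\ln s+\gamma+2.1s)\rceil\le19\cdot4^s.
\]
Therefore $\log_2(kK_sR_s^2)\le4^{s+3}\le a_{s-1}$, which is the second claim. Lemma~\ref{lem:walk}(a) gives $f_{m_s}\le f_{\bar m}+1/m_s$. Together with $\delta_s/m_s=\alpha_s/(k\bar m)\le\alpha_s\tau$, this proves the third.

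\textbf{Deadlines.} Let $\bar t=6(1+D_s)m_s(m_s+w_s)$. Suppose a user works through her slots with no deadline, and that each slot is revealed when she reaches it. By Lemmas~\ref{lem:walk}(c) and~\ref{lem:probe}, her expected remaining time is at most $\bar t$ given any history. Apply Markov's inequality to successive blocks of $\lceil2\bar t\rceil$ duels. It shows that she needs more than $H_s$ duels with probability at most $\alpha_s$. The same argument applies to a single probe conditioned on the success of its climb. So each slot is reached with at least $H_s$ duels left with probability at least $1-\alpha_s$, and in that case $\pi\ge1-\alpha_s$ in Lemma~\ref{lem:probe}.

\textbf{Scores.} Fix an entry $i$ holding item $j$, and write $F_u=f_{\bar m}(h(P_{uj}-P_{uc_u}-\epsilon))$. Given the earlier slots, a slot receives entry $i$ with probability $p=b_s/(M\lceil w_s\rceil)$, and its probe has a fixed cut-off. Lemma~\ref{lem:probe} and \eqref{eq:par} give
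\[
\E\hat g_i\ge\frac1M\sum_u\big((1-\alpha_s)^2F_u-\alpha_s(F_u+\tau)\big)\ge(1-3\alpha_s)g_j-\alpha_s\tau.
\]
The exponential bound of Lemma~\ref{lem:probe} holds for every cut-off. Conditioning slot by slot therefore gives
\[
\E e^{\eta b_s\hat g_i}\le\prod_u\big(1+p\eta((1+2\alpha_s)F_u+2\alpha_s\tau)\big)^{\lceil w_s\rceil}\le e^{\eta b_s((1+2\alpha_s)g_j+2\alpha_s\tau)}.
\]
Since $\eta b_s=3a_s/(\alpha_s\tau)\ge(\ln G_s)/(\alpha_s\tau)$, Lemma~\ref{lem:knock} applies with $\alpha=\alpha_s$ and $\zeta=\tau$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:general}}\label{app:general}

Let $\Delta=V_k-\frac1M\sum_uP_{uc_u}$, which may be negative. The \emph{loss} of user $u$ in round $t$ is $(P_{uc_u}-P_{uj_u(t)})_+$. The regret of a round is at most $\Delta$ plus the average loss in that round. List sizes and deadlines are deterministic, and hence so is the length of every step.

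\begin{lemma}[Adoption]\label{lem:adopt}
Given the incumbents and $\hat\jmath$, Lines 5--7 of Algorithm~\ref{alg:greedy} decrease $\Delta$ by at least $g_{\hat\jmath}/6-\tau/4$ in expectation. Their expected loss per user is at most $8\bar m$.
\end{lemma}

\begin{proof}
Fix a user. Put $d=P_{u\hat\jmath}-P_{uc_u}$, $\theta=h(d-\epsilon)$, $f=f_{\bar m}(\theta)$ and $p=1/(1+\lambda^{\bar m})$. By Lemma~\ref{lem:walk}(b,c), her expected improvement is $\pi pd$ for some $\pi\in[1/2,1]$.

If $\theta\ge0$, then $p\ge1/2$. If $\theta<0$, then $f=\lambda^{1-\bar m}f_{\bar m}(-\theta)$ and $\lambda^{1-\bar m}\le6p$. In both cases, Lemma~\ref{lem:walk}(a) gives
\[
f\le6p\,(2|\theta|+1/\bar m)\le6p\,\big(|d-\epsilon|/3+\epsilon/16\big).
\]
If $d\ge\epsilon/2$, this is at most $3pd$, so $\pi pd\ge f/6$.

Otherwise let $z=\epsilon-d>\epsilon/2$. Then $f\le3pz$, $|d|\le z$ and $\ln\lambda\ge2|\theta|\ge z/4$. The function $ze^{-\bar mz/4}$ decreases for $z\ge4/\bar m$, so
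\[
pz\le ze^{-\bar mz/4}\le\tfrac\epsilon2e^{-2\gamma}\le\tau/8.
\]
Thus $\pi pd-f/6\ge-\frac32pz\ge-\tau/4$. Averaging over users proves the first claim. The second follows from Lemmas~\ref{lem:duel} and~\ref{lem:walk}(d).
\end{proof}

The next lemma covers both algorithms.

\begin{lemma}[Regret accounting]\label{lem:account}
Suppose Line 4 of Algorithm~\ref{alg:greedy} is carried out by a rule with the following properties in phase $\ell$, for all incumbents and all lists $\A$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\E g_{\hat\jmath}\ge\frac14\max_{j\in\A}g_j-33\tau$;
\item its expected loss per user is $O(\rho2^\ell)$;
\item it takes a deterministic number of rounds, which is $O(\gamma^3\rho4^\ell+X_\ell)$ for some $X_\ell\ge0$.
\end{enumerate}
Then $\Reg_k(T)\lesssim\sqrt{k\gamma^3\rho T}+k\sum_{\ell\ge0}2^{-\ell}X_\ell$.
\end{lemma}

\begin{proof}
Let $S$ attain $V_k$. By Lemmas~\ref{lem:duel} and~\ref{lem:walk}(a),
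\[
\sum_{j\in S}g_j\ge\frac1{8M}\sum_u\sum_{j\in S}(P_{uj}-P_{uc_u}-\epsilon)_+\ge\frac{\Delta-\epsilon}8.
\]
The random list meets $S$ with probability at least $1-1/e\ge1/2$, and its first entry in $S$ is uniform on $S$. Gains are nonnegative, so $\E\max_{j\in\A}g_j\ge(\Delta-\epsilon)/(16k)$. Let $\Delta'$ be the value of $\Delta$ after the step. By (i) and Lemma~\ref{lem:adopt},
\[
\E[\Delta'\mid\text{past}]\le\Delta-\frac{\Delta-\epsilon}{384k}+\frac{33\tau}6+\frac\tau4\le\Big(1-\frac1{384k}\Big)\Delta+\frac{6\epsilon}k.
\]
The fixed point of this recursion is $C_0\epsilon$, where $C_0=2304$. Suppose $\E\Delta\le4C_0\epsilon$ at the start of a phase. Then this bound persists throughout the phase, and after $768k$ steps $\E\Delta\le(1+3e^{-2})C_0\epsilon\le4C_0(\epsilon/2)$. Since $\Delta\le2$ initially, induction gives $\E\Delta\le4C_02^{-\ell}$ in every step of phase $\ell$.

Recall that $\bar m\lesssim\gamma2^\ell$. By (ii), (iii) and Lemma~\ref{lem:adopt}, a step of phase $\ell$ contributes $O(\gamma^3\rho2^\ell+2^{-\ell}X_\ell)$ to the regret, and so does any initial part of it.

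If $T<k\gamma^3\rho$, the claim follows from $\Reg_k(T)\le2T$. Otherwise, let $\ell^*$ be the phase containing round $T$. Then $T\ge k\gamma^3\rho4^{\ell^*}$: for $\ell^*=0$ this is our assumption, and for $\ell^*\ge1$ it follows from Line 6 in phase $\ell^*-1$. Summing over the $768k$ steps of each phase $\ell\le\ell^*$ completes the proof.
\end{proof}

\begin{lemma}[Cost of the stages]\label{lem:cost}
In a tournament of phase $\ell$, we have $\sum_s(1+D_s)w_s\log(2s)\lesssim\rho2^\ell$. Its probe stages have expected loss $O(\rho2^\ell)$ per user. If all their indices are at most $\bar s$, where $\bar s\ge2$, then their total length is
\[
O\big(\gamma^3\rho4^\ell+\gamma^22^\ell\,\bar s\,(\ell+\log\bar s)\log\bar s\big).
\]
\end{lemma}

\begin{proof}
The initial list has $n=\lceil N/k\rceil\le2N/k$ entries. By the choice of $s_0$, this is at most $2M\rho/(ka_{s_0}^3)$. For $s>s_0$, we have $n_s=\lceil n/(G_{s_0}\cdots G_{s-1})\rceil\le\lceil n/a_s^3\rceil$. Stage $s$ is run only if $n_s\ge2$. In that case $a_s^3<n\le N$ and $n_s\le2n/a_s^3$. So every stage that is run satisfies
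\[
n_s\le\frac{4M\rho}{ka_s^3},\qquad w_s\le\frac{12\rho}{a_s\alpha_s^2\epsilon}.
\]
The first claim now follows from \eqref{eq:par} and $\sum_s4^ss^5/a_s<\infty$. The second follows from the first and Lemma~\ref{lem:probe}.

A probe stage lasts $4H_s$ rounds. By the first claim, the terms of $H_s$ that involve $w_s$ sum to $O(\bar m\rho2^\ell)=O(\gamma\rho4^\ell)$. It remains to sum $U_s=(1+D_s)m_s^2\log(2s)$.
\begin{itemize}[leftmargin=*,noitemsep]
\item Slow stages have $s\le6+\log_2\gamma$ and $U_s=\bar m^2\log(2s)$. Their sum is $O(\gamma\bar m^2)=O(\gamma^34^\ell)$.
\item Fast stages with $K_s=2^s$ have $U_s\lesssim\bar m^22^{-s}(s+\gamma)\log(2s)$. Their sum is also $O(\gamma\bar m^2)$.
\item The remaining stages have $m_s=1$ and $D_s\lesssim\bar m(\log\bar m+\gamma+\log s)$. There are at most $\bar s$ of them, and each has $U_s\lesssim\gamma^22^\ell(\ell+\log\bar s)\log\bar s$.\qedhere
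\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We verify the hypotheses of Lemma~\ref{lem:account}. By Lemma~\ref{lem:stage} and $\sum_s\alpha_s\le1/10$, any run of consecutive probe stages turns $\A$ into a list $\A'$ with
\begin{equation}\label{eq:tour}
\E\max_{j\in\A'}g_j\ge\tfrac12\max_{j\in\A}g_j-\tau.
\end{equation}
This gives (i), and Lemma~\ref{lem:cost} gives (ii).

Every stage that is run has $a_s<M+N$, so we may take $\bar s=\Lambda$ in Lemma~\ref{lem:cost}. If $2^\ell\ge\Lambda^2$, the second term of its length bound is $O(\gamma^24^\ell)$, and (iii) holds with $X_\ell=0$. In the other $O(\log\Lambda)$ phases, (iii) holds with $X_\ell=\gamma^22^\ell\Lambda\log^2\Lambda$. Hence $\sum_\ell2^{-\ell}X_\ell\lesssim\gamma^2\Lambda\log^3\Lambda$.
\end{proof}

\section{Missing Proofs in Section \ref{sec:rankone}}\label{app:rankone}

For the upper bound, write $P=xv^\top$ with the normalization $\frac1M\sum_ux_u^2=1$. Here $k=\gamma=2$ and $\tau=\epsilon/2$.

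\begin{lemma}[Sweep]\label{lem:sweep}
Suppose $a_{s'}\ge\epsilon^{-3}$, and let $j=\textsc{Sweep}(\A',s',c)$. Then the deficit $e=\max_{i\in\A'}|v_i-v_c|-|v_j-v_c|$ satisfies $\E e\le8\epsilon$.
\end{lemma}

\begin{proof}
A distance test of item $i$ by user $u$ outputs $Z\in\{\pm1\}$ with mean $\psi_{ui}=h(|x_u|\,|v_i-v_c|)^2$. Let $\psi_i=\frac1M\sum_u\psi_{ui}\in[0,1]$.

In stage $s\ge s'$, put $\alpha=\alpha_s\epsilon^2$. Then $\E e^{\alpha Z}\le1+\alpha(\psi_{ui}+\alpha)$. The slots are independent, so
\[
\E\hat g_i=\psi_i,\qquad\E e^{\alpha b_s\hat g_i}\le e^{\alpha b_s(\psi_i+\alpha)}.
\]
Since $a_s\ge\epsilon^{-3}$, we have $b_s\ge3a_s/\alpha^2\ge(\ln G_s)/\alpha^2$. So Lemma~\ref{lem:knock} applies with $\zeta=1$ and $\beta=\alpha b_s$. It shows that the largest $\psi_i$ in the list drops by at most $9\alpha_s\epsilon^2$ in expectation. Summing over the stages gives $\E[\max_{i\in\A'}\psi_i-\psi_j]\le\epsilon^2$.

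For $2\ge z\ge z'\ge0$, Lemma~\ref{lem:duel} gives $h(z)^2-h(z')^2\ge(h(z)-h(z'))^2\ge(z-z')^2/64$. Hence $\max_{i\in\A'}\psi_i-\psi_j\ge e^2/64$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We again verify the hypotheses of Lemma~\ref{lem:account}.

\textbf{Quality of the winner.} If $\A'$ has a single entry, then (i) follows from \eqref{eq:tour}. Otherwise $a_{s'}\ge\epsilon^{-3}$. Let $v^+$ and $v^-$ be the largest and smallest values of $v$ on $\A'$, and let $e_1,e_2$ be the deficits of the two sweeps.

Suppose $v_{j_1}\ge v_c$; the other case is symmetric. Then $v^+-v_{j_1}\le e_1$ and $v_{j_1}-v^-\le|v_{j_2}-v_{j_1}|+e_2$. If $v_{j_2}\le v_{j_1}$, this gives $v_{j_2}-v^-\le e_2$. If not, it gives $v_{j_1}-v^-\le e_1+e_2$. So each of $v^+$ and $v^-$ is within $e_1+e_2$ of $v_{j_1}$ or $v_{j_2}$. Consequently, every user satisfies
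\[
\max(P_{uj_1},P_{uj_2})\ge\max_{j\in\A'}P_{uj}-|x_u|(e_1+e_2).
\]
The function $f_{\bar m}\circ h$ is nonnegative, nondecreasing and $2$-Lipschitz, and $\frac1M\sum_u|x_u|\le1$. Therefore
\[
g_{j_1}+g_{j_2}\ge\max_{j\in\A'}g_j-2(e_1+e_2).
\]
By Lemma~\ref{lem:sweep} and \eqref{eq:tour},
\[
\E g_{\hat\jmath}\ge\tfrac12\E\max_{j\in\A'}g_j-16\epsilon\ge\tfrac14\max_{j\in\A}g_j-33\tau.
\]

\textbf{Loss.} A distance test lasts four rounds and so loses at most $8$. Each sweep has the list sizes of an ordinary tournament, so $\sum_sw_s\lesssim\rho2^\ell$ by Lemma~\ref{lem:cost}. Together with that lemma's bound for probe stages, this gives (ii).

\textbf{Length.} Probe stages have $2^{s-1}\le a_s<8^\ell$. Lemma~\ref{lem:cost} with $\bar s=3\ell+2$ bounds their total length by $O(\rho4^\ell)$.

A distance stage lasts $4\lceil w_s\rceil\le4+4w_s$ rounds, so it remains to count the stages. If a stage $s\ge s_0+3$ is run, then $a_s\ge a_{s-2}^3>M/N$ and $a_s^3<N$. At most $L$ of these indices have $a_s<M$. The others satisfy $s\le a_s\le a_s^3/M<\rho$. So a sweep has at most $3+L+\rho$ stages, and (iii) holds with $X_\ell=L$.

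Lemma~\ref{lem:account} now gives $\Reg(T)=\Reg_2(T)\lesssim\sqrt{\rho T}+L$. The bound $\Reg(T)\le2T$ always holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to prove each term separately, capped at $T$. In each case we bound the average regret under a prior on $P$.

\textbf{The terms $\sqrt{kTN/M}$ and $\sqrt{kT}$.} We recall the argument of \cite{ACFS}. Consider $n$ pulls of a Gaussian bandit. One arm, uniform among $A\ge2$ given arms, has mean $\omega=\frac12\min(1,\sqrt{A/n})$, and all other arms have mean $0$. Compare this with the all-zero bandit. By the inequalities of Pinsker and Jensen, the expected number of pulls of the good arm is at most $n/A+\frac{n\omega}2\sqrt{n/A}\le3n/4$. The total regret is therefore at least $\frac18\min(n,\sqrt{An})$.

Split the users into $k$ groups of size at least $M/(2k)$, and give each group an independent instance of this kind with $A=N$. A single group faces a bandit with at least $MT/(2k)$ pulls, and the other groups can be simulated as internal randomness. Summing over groups and dividing by $M$ gives $\Reg(T)\gtrsim\min(T,\sqrt{kTN/M})$. For $k=1$ the matrix has rank one, and this is the reduction used in \cite{JP}.

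Alternatively, give each user an independent instance on the first $k$ items. The matrix has at most $k$ distinct rows, and $\Reg(T)\gtrsim\min(T,\sqrt{kT})$. This completes the proof of (b).

\textbf{The term $\sqrt T$ in rank one.} Let $P=\omega xv^\top$, where $\omega=1/(2\sqrt T)$, $v=(1,-1,0,\dots,0)$, and the $x_u$ are independent uniform signs. Fix $u$ and all the other signs. The two laws of the history have Kullback--Leibler divergence at most $2\omega^2T=1/2$, so their total variation distance is at most $1/2$. Let $F=\sum_tv_{j_u(t)}\in[-T,T]$. The regret of user $u$, averaged over her sign, is
\[
\omega\big(T-\tfrac12(\E_+F-\E_-F)\big)\ge\omega T/2=\sqrt T/4.
\]

\textbf{The term $L$.} Let $J$ be uniform on $[N]$, and let $P_{uj}=1$ if $j=J$ and $P_{uj}=0$ otherwise. Let $n_t$ be the total number of times $J$ is shown in rounds $1,\dots,t$. Put $\kappa=\max(1,M/N)$, and define
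\[
y_0=0,\qquad y_t=\kappa\,t\,4^{t+1}e^{y_{t-1}},\qquad\mathcal E_t=\{n_{t-1}\le y_{t-1},\ n_t>y_t\}.
\]
Let $\Pr_0$ be the law under which all means are zero and $J$ is independent of the history. By Markov's inequality, $\Pr_0(\mathcal E_t)\le\kappa t/y_t$.

The event $\mathcal E_t$ is determined by $J$, the rewards of the first $t-1$ rounds, and the algorithm's randomness. The likelihood ratio of these data is $\mathcal R=\exp(\Sigma-n_{t-1}/2)$, where $\Sigma$ is the sum of the rewards observed on $J$ in those rounds. The Gaussian exponential martingale gives $\E_0[\mathcal R^2e^{-n_{t-1}}]=\E_0e^{2\Sigma-2n_{t-1}}=1$. By the Cauchy--Schwarz inequality,
\[
\Pr(\mathcal E_t)=\E_0[\mathcal R\,\mathbf 1_{\mathcal E_t}]\le\sqrt{e^{y_{t-1}}\,\kappa t/y_t}=2^{-t-1}.
\]
So with probability at least $1/2$, we have $n_t\le y_t$ for all $t\le T$. On this event, at least half of the users miss $J$ in every round with $2y_t\le M$. Each such round therefore contributes at least $1/4$ to the regret.

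It remains to count these rounds. We use $\log^*(2z)\le\log^*z+1$ and $\log^*(2^z)\le\log^*z+1$. First, $2y_1=32\kappa$, so $\log^*(2y_1)\le\log^*(M/N)+5$. For $t\ge2$, the number $y=y_{t-1}$ is at least $\max(16,\kappa,t+1)$, so $2y_t\le2^{6y+1}\le2^{2^y}$. By induction,
\[
\log^*(2y_t)\le\log^*(M/N)+2t+3.
\]
Hence $2y_t<M$ whenever $2t+3<L$, and $\Reg(T)\ge\frac14\min(T,\lfloor(L-4)/2\rfloor)$. This is $\gtrsim\min(T,L)$ when $L\ge6$. Smaller values of $L$ are covered by the bound $\sqrt T/4$. This completes the proof of (a).
\end{proof}

\end{document}
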